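# Near-Optimal Approximation for Requirement Cut on Bounded-Treewidth and Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

#### Abstract

In the requirement cut problem we must delete edges of minimum total cost so that each of $g$ given vertex groups meets a prescribed number of components. The problem is $\Omega(\log g)$ hard to approximate even on stars. Tree embeddings give an $O(\log k\cdot\log g)$ approximation, where $k$ is the number of vertices in the groups. We give a randomized $O(\log g\cdot(\log\log g)^5)$ approximation for graphs excluding any fixed minor. It runs in polynomial time when the treewidth is bounded, and in quasi-polynomial time otherwise. The main step is an $O((\log\log g)^5)$ approximation for sparsest Steiner cut with unit demands, on the same graphs and in the same time.

Keywords: Graph Partitioning, Approximation Algorithms, Graph Minors.

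## 1 Introduction

An instance of requirement cut [16] has an undirected graph $G=(V,E)$ on $n$ vertices, costs $c:E\to\mathbb R_+$, groups $X_1,\dots,X_g\subseteq V$, and integers $r_i\le|X_i|$. We seek a cheapest $F\subseteq E$ such that every $X_i$ meets at least $r_i$ components of $G\setminus F$. Vertices that belong to a group are *terminals*, and $k$ is their number. Multicut, multiway cut, $k$-cut and Steiner multicut [13] are special cases.

Gupta, Nagarajan and Ravi [9] gave an $O(\log g)$ approximation on trees, and deduced $O(\log k\cdot\log g)$ for all graphs by a tree embedding. The factor $\log g$ is necessary because stars already encode set cover [16]. By [6], it is necessary even for randomized quasi-polynomial time algorithms, unless all of NP has such algorithms. Tree embeddings cannot avoid the other factor, since they need logarithmic distortion even at treewidth two [10].

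We replace the factor $\log k$ by $(\log\log g)^5$ on every class of graphs that excludes a minor. (Logarithms in asymptotic bounds are taken to be at least one.)

- On graphs of treewidth $w$ we obtain a randomized $O(\log g\cdot(\log\log g)^5)$ approximation in time $(kg)^{O(w)}n^{O(1)}$ (Section 2). The ratio does not depend on $w$.
- On graphs excluding a fixed minor, such as planar graphs, we obtain the same ratio in quasi-polynomial time (Section 3).

Group sizes and requirements are arbitrary, and both bounds are optimal up to the $(\log\log g)^5$ factor. We do not improve the bound for general graphs.

The algorithm repeatedly finds a cut of nearly minimum cost per group split. For this we solve a linear program over a recursive separator decomposition, as was done for sparsest cut in [2, 11]. Its natural rounding produces a random cut of the right expected cost. However, that cut may split a large group too rarely, by a factor that grows with the depth $h$ of the decomposition. The same loss occurs for group Steiner tree [7], where it is essentially unavoidable [12]. Our main technical point is that for cuts it can be reduced to $O(\log^5 h)$. The loss is caused by vertices that join the cut only after a long sequence of unlikely events. We show that these vertices can be detached, at all levels together, for $O(1)$ times the LP cost. The detached parts are then rounded separately.

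The closest earlier work is by Mallek and Simonov [15], who asked which graph classes admit single-logarithmic ratios. They obtained $O(\log g)$ for series-parallel graphs of bounded composition depth, and $O(\log n)$ for graphs with polynomially many spanning trees. Schwartz and Sharoni [19] improved on [9] when all groups are small. When the groups are pairs, our subproblem is sparsest cut. It has constant-factor approximations on bounded-treewidth graphs [2, 11] and, in quasi-polynomial time, on planar graphs [4]. See also the recent $L_1$ embeddings [17]. These results about pairs do not control the probability of splitting a large group.

### 1.1 Linear programming relaxation

Write $c(S)$ for the cost of the edges leaving $S\subseteq V$. The set $S$ *splits* $X$ if $X$ meets both $S$ and $V\setminus S$. We use two problems, each asking for a set that minimizes the *ratio* of cost to *gain*. Groups with fewer than two vertices are ignored.

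- In the *splitting problem* (sparsest Steiner cut), the gain of $S$ is the number of groups it splits.
- In the *covering problem*, $S$ must lie inside a given $C\subseteq V$, and its gain is the number of groups it meets.

**Regions.** Let $G$ have treewidth $w$. We build a binary hierarchy of *regions*, with $V$ at level $0$. A region containing terminals is divided into a separator of $O(w)$ vertices and at most two child regions. No edge joins the children, and each has at most two thirds of the parent's terminals. This standard construction takes time $2^{O(w)}n^{O(1)}$. For some $H=O(\log k)$, only regions of level less than $H$ contain terminals. Two regions that are not nested are disjoint and nonadjacent.

**The decision tree.** This is a tree of alternating *nodes* and *options*, with two parameters $b$ and $h$. A node $a$ has a region $R_a$ and a *generation* in $\{0,\dots,h-1\}$. The root has region $V$ and generation $0$. Each option $o$ of $a$ colors some vertices of $R_o:=R_a$ with colors $0$ and $1$.

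- If $R_a$ has no terminal, or $a$ has generation $h-1$, then $a$ has one option. It colors all of $R_a$ so as to minimize the cost of bichromatic edges, given the colors that options above $a$ assigned to the neighbors of $R_a$.
- Otherwise, take any downward path of at most $b$ terminal-containing regions that starts at $R_a$, and any coloring of their separators. This is an option. It has a child node, of the next generation, for each region hanging off the path.

In the covering problem, only vertices of $C$ may receive color $1$. An option $o$ also has a *leaf* $(o,u)$ for each vertex $u$ that it colors. A *realization* picks an option at the root, and recursively at each child node of a picked option. It reaches one leaf for each vertex, and so colors $V$.

For splitting we use $b=1$ and $h=\max\{H+1,200\}$, so that generations coincide with levels. For covering we use $b=\lceil H/\log_2(2g)\rceil$ and $h=\max\{2\lceil\log_2g\rceil+3,200\}$. The second choice lets the decomposition adapt to the solution, in the spirit of [8].

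**Claim 1** *In both cases the decision tree has size $(kg)^{O(w)}n$. For every feasible set $S$, the color-$1$ set of some realization has cost at most $c(S)$ and gain at least that of $S$.*

**Proof:** There are $2^{O(wbh)}$ options, and $bh=O(H+\log g)$. Color all separators according to $S$. The remaining regions are pairwise nonadjacent and are colored optimally, so the cost is at most $c(S)$. For splitting, every terminal lies in a separator and keeps its color.

For covering, mark one vertex of $S$ in each group that $S$ meets. Always extend the path into the child with more marked vertices. Then each child node has at most half of the marked vertices, or lies $b$ levels lower. Hence a node containing a marked vertex has generation at most $\log_2g+H/b<h-1$. So all marked vertices keep their color. ∎

**The linear program.** There is a variable $x(t)\ge0$ for each node, option and leaf $t$, subject to

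$$x(\mathrm{root})=1,\qquad \sum_{o\text{ option of }a}x(o)=x(a),\qquad x(t)=x(o)\ \text{ for each child node or leaf } t \text{ of } o .$$

These variables define a random realization: every reached node $a$ independently picks option $o$ with probability $x(o)/x(a)$. Then $t$ is reached with probability $x(t)$. When rounding, we discard all $t$ with $x(t)=0$.

For a set $T$ of leaves, let $\widehat T$ be the random set of vertices whose reached leaf is in $T$, and put $c(T):=E[c(\widehat T)]$. Let $\ell$ be this quantity for the set of all leaves of color $1$. The two ends of an edge are always colored on a common root path, so $\ell$ is linear in $x$.

For nonnegative weights $y$ on leaves, let $y(t)$ be the total weight at or below $t$. We call $y$ a *packing for $X$* if it is supported on leaves with vertex in $X$, and $y(t)\le x(t)$ for all $t$. The program has a packing $y_i^\beta$ for each group $X_i$ and color $\beta$, supported on leaves of color $\beta$. In the splitting problem, the *home* of $X_i$ is the lowest region containing it. For a target $D\in\{1,\dots,g\}$, we minimize $\ell$ subject to

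$$\sum_i y_i^1(\mathrm{root})\ge D\quad\text{(covering)},\qquad\quad \sum_i\ \sum_{o:\,R_o\text{ is the home of }X_i}\min\{y_i^0(o),y_i^1(o)\}\ge D\quad\text{(splitting)}.$$

We try every $D$. By Claim 1, for one of them $\ell/D$ is at most the optimal ratio. Our rounding procedures output lists of sets, to which we apply the following claim.

**Claim 2** *Suppose a random list of nonnegatively weighted sets has expected weighted cost at most $\Psi$, where $\Psi>0$. Suppose its weighted gain has expectation at least $D$ and never exceeds $\Gamma$. Then with probability at least $1/(2\Gamma)$ the list contains a set of ratio at most $2\Psi/D$.*

**Proof:** The quantity $\text{gain}-\frac{D}{2\Psi}\,\text{cost}$ has mean at least $1/2$ and is at most $\Gamma$. So it is positive with probability at least $1/(2\Gamma)$, and it is then positive for some set in the list. ∎

Here $\Gamma$ will be polynomial in $n$ and $g$, so polynomially many repetitions succeed with high probability.

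## 2 Requirement Cut on graphs of bounded treewidth

We first reduce requirement cut to covering, and to splitting with $g^{O(1)}$ terminals. Both problems then have $h=O(\log g)$. We round the covering program with loss $O(\log h)$, and the splitting program, in two stages, with loss $O(\log^5h)$.

**Reduction to splitting.** The greedy use of sparse Steiner cuts goes back to [13]. A set-cover style analysis avoids any dependence on the requirements.

**Lemma 3** *An $\alpha$-approximation for splitting, on subgraphs of $G$ with at most $g$ groups, gives a $2\alpha(1+\ln g)$-approximation for requirement cut on $G$.*

**Proof:** Start with $F=\emptyset$. In each component $K$ of $G\setminus F$, solve the splitting problem for the groups $X_i\cap K$ with $i$ unsatisfied. Add the best cut found to $F$, and repeat. There are at most $n$ steps. Each step buys one *unit* per group split, at a *price* equal to its ratio.

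Let $Q_1,Q_2,\dots$ be the components left by an optimal solution, so $\sum_jc(Q_j)\le2\,\mathrm{OPT}$. At a given step, let $\gamma_j$ count the unsatisfied $i$ for which $Q_j$ splits some $X_i\cap K$. One of the sets $Q_j\cap K$ has ratio at most $c(Q_j)/\gamma_j$ in its component. So if the price is at least $p$, then $\gamma_j\le\min\{g,\lfloor\alpha c(Q_j)/p\rfloor\}$.

Suppose $X_i$ currently meets $s_i<r_i$ components. At least $r_i$ of the $Q_j$ meet $X_i$, and at most $s_i$ of them contain a whole nonempty set $X_i\cap K$. Thus $\sum_j\gamma_j\ge\sum_i\max\{r_i-s_i,0\}$, which bounds the number of units still to be bought. Apply this at the first step of price at least $p$. The total cost is

$$\int_0^\infty\#\{\text{units of price}\ge p\}\,dp\ \le\ \sum_j\int_0^\infty\min\{g,\lfloor\alpha c(Q_j)/p\rfloor\}\,dp\ \le\ \alpha(1+\ln g)\sum_jc(Q_j).\qquad∎$$

**Reducing the number of terminals.** Delete all edges of cost zero. If a group now meets two components, the splitting problem is trivial. Otherwise we treat the components separately, so assume that $G$ is connected.

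Let $\sigma_i$ be the minimum cost of splitting $X_i$, found by minimum cut computations, and let $\sigma=\min_i\sigma_i$. An optimal cut has cost between $\sigma$ and $g\sigma$. Replace each $c_e$ by $\lceil|E|\min\{c_e,2g\sigma\}/\sigma\rceil$, and keep the cut of cost $\sigma$ as a candidate answer. This loses a factor of at most two. So we may assume that *costs are integers between $1$ and $2g|E|$*. From now on $\sigma_i$ and $\sigma$ refer to these costs.

The next lemma uses a well-linked decomposition, as in [3].

**Lemma 4** *Up to a constant factor, and in time $2^{O(w)}(ng)^{O(1)}$, splitting reduces to one splitting instance with at most $4g^5$ terminals and at most $n$ covering instances. All are on $G$ and have at most $g$ groups.*

**Proof:** Discard the groups with $\sigma_i>g\sigma$, since no optimal cut splits them. Partition $V$ into *clusters* by overlaying a cheapest splitting cut for each remaining group. Then no cluster contains a group, and $\sum_Cc(C)\le2g^2\sigma$.

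For a subset $A$ of a cluster $C$, let $\partial A$ be the cost of the edges from $A$ to $V\setminus C$. While some $A$ has $3c(A,C\setminus A)<\min\{\partial A,\partial(C\setminus A)\}$, replace $C$ by $A$ and $C\setminus A$. Dynamic programming over a tree decomposition finds such an $A$, by minimizing $c(A,C\setminus A)$ for each value of $\partial A$.

For $0\le p\le q$ we have $(p+p/3)^2+(q+p/3)^2\le(p+q)^2$. Hence $\sum_Cc(C)^2$ never increases, and it stays at most $4g^4\sigma^2$. A cluster that meets a group splits it, and so has $c(C)\ge\sigma$. There are therefore at most $4g^4$ such clusters.

The new splitting instance keeps one vertex of $X_i$ from each cluster that $X_i$ meets. There is also one covering instance for each cluster $C$. In each of these instances, the gain of a set is at most the number of original groups it splits.

Let $S$ be an optimal cut. In each cluster $C$, one of $S\cap C$ and $C\setminus S$, say $B_C$, has $\partial B_C\le3c(S\cap C,C\setminus S)$. Thus $\sum_Cc(B_C)\le4c(S)$. The symmetric difference $S'$ of $S$ and $\bigcup_CB_C$ is a union of clusters, and $c(S')\le5c(S)$. Every group split by $S$ is split by $S'$ or meets some $B_C$. So one of the new instances has optimal ratio at most ten times that of $S$. ∎

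**The capture process.** Fix a node $a$ and a set $T$ of leaves, and condition on reaching $a$. Reveal the realization below $a$ one generation per time step, starting with the option of $a$ at time $1$. Let $\mathcal F_i$ be the information available at time $i$.

Say that $u$ is *in* if $u\in\widehat T$, and *out* otherwise. For $u$ in or adjacent to $R_a$, put
$$p_i(u):=\Pr[u\text{ is in}\mid\mathcal F_i],\qquad 0\le i\le h.$$
This is a martingale that ends in $\{0,1\}$. It depends only on the path towards the leaf of $u$, and it is constant for $u\notin R_a$.

Put $\kappa:=3\ln h$. Draw independent thresholds $\theta_0,\dots,\theta_h\in[\frac12,1]$ with distribution function
$$\Phi(p):=\max\Big\{0,\ \frac{e^{\kappa(2p-1)}-1}{e^\kappa-1}\Big\}.$$
The vertex $u$ is *captured* at time $J(u):=\min\{i:p_i(u)\ge\theta_i\}$, which is $\infty$ if there is no such $i$. Every vertex that is in gets captured. Repeated thresholding of this kind is familiar from [14]. The exponential distribution lets us charge a disagreement between two vertices to the time at which it occurs.

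**Claim 5** *Let $-1\le s\le t\le h$. Condition on any values of $\mathcal F_s$ and $\theta_0,\dots,\theta_s$ for which $J(u),J(v)>s$. (For $s=-1$ there is no conditioning.) Then*
$$\Pr[J(u)\le t,\ J(u)<J(v)]\ \le\ 2\kappa\Pr[u\text{ in},\ v\text{ out},\ J(u)\le t]+\tfrac1h\Pr[u\text{ in},\ v\text{ out}].$$
*In particular, $\Pr[J(u)\ne J(v)]\le3\kappa\Pr[\text{exactly one of }u,v\text{ is in}]$.*

**Proof:** The function $\Phi$ is convex, with $\Phi'\le2\kappa(\Phi+\epsilon)$ for $\epsilon=1/(h^3-1)$. Suppose neither vertex is captured before time $i$, and condition on $\mathcal F_i$. The probability that $u$ alone is captured at time $i$ is
$$\big(\Phi(p_i(u))-\Phi(p_i(v))\big)_+\ \le\ 2\kappa\big(\Phi(p_i(u))+\epsilon\big)\Pr[u\text{ in},\ v\text{ out}\mid\mathcal F_i].$$
Here $\Phi(p_i(u))$ is the probability that $J(u)=i$, and $\theta_i$ is independent of the realization. Sum over $s<i\le t$ and use $2\kappa\epsilon(h+1)\le1/h$. ∎

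In the statements of the next three lemmas, expectations are unconditional. Nothing is produced or counted when $a$ is not reached.

**Lemma 6** *Let $B$ be a set of leaves below $a$. We can sample a list of subsets of $R_a$, called* pieces, *of expected total cost at most $6\kappa\,c(B)$, with the following property. For every $X$ and every packing $y$ for $X$, the expected number of pieces meeting $X$ is at least $y(B)$. Pieces contain only vertices that have a leaf in $B$.*

**Proof:** Run the capture process with $T=B$. The pieces are $P_a=\{u\in R_a:J(u)=0\}$ and, for each option $o$ revealed at a time $i$, the set $P_o=\{u\in R_o:J(u)=i\}$. A vertex that is not captured by the time it is colored is never captured. So the pieces partition the captured vertices. Options revealed at the same time have nonadjacent regions. Hence an edge $uv$ leaves a piece only if $J(u)\ne J(v)$, and it leaves at most two pieces. Claim 5 gives the cost bound.

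Now fix the thresholds. Each $P_t$ is then determined by the path to $t$. For each leaf of $B$, its vertex lies in $P_t$ for some $t$ on the path to that leaf, and we assign the leaf to $t$. The weight assigned to $t$ is at most $y(t)\le x(t)$, and it is zero unless $P_t$ meets $X$. Therefore $y(B)\le\sum_{t:\,P_t\cap X\ne\emptyset}x(t)$, which is the expected number of pieces meeting $X$. ∎

Apply Lemma 6 at the root, with $B$ the set of all leaves of color $1$. By Claim 2, *the covering problem has an $O(\log\log g)$ approximation*. It remains to round the splitting program, so from now on $b=1$.

**First stage: detaching stubborn leaves.** Fix $a$ and $T$ as in the capture process. For $s\le t$, the uncertainty about $u$ that is expected to remain at time $t$ is
$$\pi_{s,t}(u):=E\big[\min\{p_t(u),1-p_t(u)\}\ \big|\ \mathcal F_s\big].$$
Put $M:=\lceil16\kappa^2\rceil+1$ and $\eta_m:=h^{-200m}$. A leaf $(o,u)\in T$ below $a$ is *stubborn* if, along its path, there are times $0=t_0<t_1<\dots<t_M\le h$ such that

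$$p_i(u)<\tfrac12\ \text{ for all } i\le t_M,\qquad\text{and}\qquad\pi_{s,t_m}(u)\le\eta_m\ \text{ for all }1\le m\le M,\ s\le t_{m-1}.$$

For $B\subseteq T$, let $\mathrm{out}(B)$ be the expected cost of the edges between $\widehat B$ and $V\setminus\widehat T$. Let $\mathrm{base}(B)$ be the expected cost of those between $\widehat B$ and $\widehat T\setminus\widehat B$. Then
$$c(B)=\mathrm{base}(B)+\mathrm{out}(B),\qquad c(T\setminus B)=c(T)+\mathrm{base}(B)-\mathrm{out}(B).\tag{1}$$
Let $\ell_a$ be the expected cost of the edges that leave $\widehat T$ and touch $R_a$, counted when $a$ is reached.

**Lemma 7** *Some set $B\subseteq T$ of leaves below $a$ contains all the stubborn leaves and satisfies*
$$\mathrm{base}(B)\le\tfrac13\,\mathrm{out}(B)+\ell_a/h.$$
*Such a set can be found by a minimum cut computation.*

**Proof:** The function $\mathrm{base}$ is a cut function on the leaves of $T$, and $\mathrm{out}$ is additive. So a minimum cut minimizes $\mathrm{base}-\frac13\mathrm{out}$ over the admissible sets. It suffices to construct a random admissible set that satisfies the inequality in expectation. We condition on reaching $a$, which scales all terms equally.

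*Nested sets.* Draw independent $\tau_m$, uniform in $[\eta_m,2\eta_m]$. Put $s_0(u)=0$. Let $s_m(u)$ be the first $t>s_{m-1}(u)$ with $\pi_{s_{m-1}(u),t}(u)\le\tau_m$, or $h$ if $s_{m-1}(u)=h$. This is well defined because $\pi_{s,h}=0$. Given $\tau$, it is a stopping time whose value is already known at time $s_{m-1}(u)$. Define
$$A_m:=\{u:\ u\text{ is in and }J(u)>s_m(u)\}.$$
Given $\theta$ and $\tau$, membership of $u$ in $A_m$ depends only on its leaf. So $A_0\supseteq\dots\supseteq A_M$ may be viewed as sets of leaves of $T$ below $a$. For a stubborn leaf, induction gives $s_m\le t_m$, and also $J>t_M$. Hence $A_M$ contains every stubborn leaf. Put $\psi_m:=E[\mathrm{out}(A_m)]$, so that $\psi_0\le\ell_a$.

*A set between $A_{m+1}$ and $A_m$.* Fix $m<M$. For $s=s_m(u)$ and $s<j\le h$, let $\rho_j(u)$ be the probability that $J(u)=j$, given $\mathcal F_s$ and $J(u)>s$. Call $u$ *late* if $s_{m+1}(u)<J(u)<\infty$.

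A vertex that has just been captured is in with probability at least $1/2$. Also $(1-\Phi(p))\,p\le3\kappa\min\{p,1-p\}$. So for $t=s_{m+1}(u)$,
$$\sum_{j>t}\rho_j(u)\ \le\ 2E\big[(1-\Phi(p_t(u)))\,p_t(u)\ \big|\ \mathcal F_s\big]\ \le\ 12\kappa\,\eta_{m+1}\ \le\ h\,\eta_{m+1}=:\zeta_0.\tag{2}$$
Independently draw $\zeta\in[h^2\zeta_0,\ h^{-6}\eta_m]$ with $\ln\zeta$ uniform. The range of $\ln\zeta$ has length $191\ln h$. Define
$$B:=\{u\in A_m:\ \rho_{J(u)}(u)\le\zeta\}.$$
This is again a set of leaves, and $A_{m+1}\subseteq B\subseteq A_m$ by (2). We claim that
$$E[\mathrm{base}(B)]\ \le\ 2\kappa(\psi_m-\psi_{m+1})+\tfrac18\psi_m+h^{-3}\ell_a.\tag{3}$$

Fix an edge $uv$ touching $R_a$. Let $d_i$ be the probability, given $\mathcal F_i$, that exactly one end is in. We bound the probability that both ends are in and exactly one is in $B$. Call the edge *aligned* if $s_m(u)=s_m(v)<\min\{J(u),J(v)\}$.

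*Edges that are not aligned.* We have $|\pi_{s,t}(u)-\pi_{s,t}(v)|\le d_s$. So if $s_{l-1}(u)=s_{l-1}(v)=s$, the choice of $\tau_l$ makes $s_l(u)\ne s_l(v)$ with probability at most $hd_s/\eta_l$. Optional stopping and summation over $l\le m$ give $\Pr[s_m(u)\ne s_m(v)]\le2hd_0/\eta_m$.

Together with Claim 5, this shows that the event
$$\{J(u)>s_m(u)\text{ and the edge is not aligned}\}$$
has probability at most $2hd_0/\eta_m+3\kappa d_0\le3hd_0/\eta_m$. The event is determined at time $s_m(u)$. Given everything up to that time, $u\in B$ has probability at most $h\zeta\le h^{-5}\eta_m$. Counting both ends, this case contributes at most $6h^{-4}d_0\le h^{-3}d_0$.

*Aligned edges.* Let $s=s_m(u)=s_m(v)$, and condition on $\tau$, $\mathcal F_s$ and $\theta_0,\dots,\theta_s$. Any end that is in now belongs to $A_m$. Put $\delta:=\Pr[J(u)\ne J(v)]$, so that $\delta\le3\kappa d_s$ by Claim 5. There are three cases.

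1. *The capture times differ, and the end captured first is not late.* Apply Claim 5 to each end, with $t$ equal to its own $s_{m+1}$. This case has probability at most
$$2\kappa\Pr[\text{exactly one end is in, and it lies in }A_m\setminus A_{m+1}]+d_s/h.$$

2. *Both ends are captured at the same time $j$.* Then $\zeta$ lies between $\rho_j(u)$ and $\rho_j(v)$. This has probability at most
$$\sum_j\min\{\rho_j(u),\rho_j(v)\}\frac{|\ln\rho_j(u)-\ln\rho_j(v)|}{191\ln h}\le\frac{\sum_j|\rho_j(u)-\rho_j(v)|}{191\ln h}\le\frac{2\delta}{191\ln h}\le\frac{18}{191}d_s.$$

3. *One end, say $u$, is late and is captured before $v$.* Then $u\in B$, so $v\notin B$. For $j=J(v)$ we have $\rho_j(v)>h^2\zeta_0$, while $\rho_j(u)\le\zeta_0$ by (2). So this case can occur only if $\delta\ge(h^2-1)\zeta_0$. By (2), $u$ is late with probability at most $\zeta_0$. Counting both ends, the case has probability at most $2\delta/(h^2-1)\le d_s/h$.

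Since $18/191+2/h\le1/8$, summing over edges proves (3).

*Choosing $m$.* We finish with a region-growing argument. Suppose some $m<M$ has $\psi_m-\psi_{m+1}\le\psi_m/(16\kappa)$. Then (3) is at most $\psi_m/4+h^{-3}\ell_a$, while $E[\mathrm{out}(B)]\ge\psi_{m+1}\ge\frac34\psi_m$, and we are done. Otherwise
$$\psi_{M-1}\le\big(1-\tfrac1{16\kappa}\big)^{M-1}\ell_a\le h^{-3}\ell_a.$$
Taking $m=M-1$ then makes (3) at most $(2\kappa+2)h^{-3}\ell_a\le\ell_a/h$. ∎

**Second stage: rounding the other leaves.** Keep $a$ and $T$ fixed. We need one more family of cuts. Draw $\gamma$ uniformly from $[0,1]$. For each option $o$ revealed at a time $i$, define the *slice*
$$\{u\in R_o:\ |p_i(u)-p_{i-1}(u)|>\gamma\}.$$
An edge $uv$ leaves at most one slice of time $i$. It does so with probability at most $E|p_i(u)-p_i(v)|+E|p_{i-1}(u)-p_{i-1}(v)|\le2d_0$. So the slices have expected total cost at most $2h\ell_a$.

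**Lemma 8** *There is $L=O(\log^5h)$ such that the following holds. Let $y$ be a packing for $X$, and let $W$ be the set of leaves of $T$ below $a$ that are not stubborn. Let $\Xi$ be the expected number of slices meeting $X$. Then*
$$y(W)\ \le\ L\cdot\Pr[a\text{ is reached and }\widehat T\text{ meets }X\cap R_a]+\Xi/h^2.$$

**Proof:** Measure depth in generations from $a$. Let $a'$ be a node at or below $a$, and let $R\subseteq R_{a'}$ be a region. Define $\mu_{a'}(R)$ as the expected number of slices that meet $X$ and come from options with $R_o\subseteq R$, given that $a'$ is reached. The values of $\mu_{a'}$ on the children of $R$ sum to at most $\mu_{a'}(R)$.

Suppose $a'$ has depth $s$, the region $R$ has depth $t$, and $u\in X\cap R$. We have
$$\min\{p_t(u),1-p_t(u)\}\le|p_h(u)-p_t(u)|\le\sum_{i>t}|p_i(u)-p_{i-1}(u)|.$$
Since $b=1$, the region $R$ has depth $t$ in every realization. Hence, when $a'$ is reached,
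$$\pi_{s,t}(u)\le\mu_{a'}(R).\tag{4}$$

Call $a'$ *crowded* if $\mu_{a'}(R_{a'})>h^2$. The topmost crowded nodes have disjoint subtrees, so their $x$-values sum to at most $\Xi/h^2$. Discard all leaves below them, which loses weight at most $\Xi/h^2$. Let $W'$ be the remaining leaves of $W$ whose vertex is in $X$.

*Light steps.* Going down each path from $a$, we designate *checkpoints* $a_0=a,a_1,a_2,\dots$ as follows. After checkpoint $a_{m-1}$, use the potential $\nu:=\sum_{a'}\mu_{a'}$, where the sum is over the nodes from $a$ to $a_{m-1}$. At each option, one child node whose region has the largest potential is *heavy*. A step to any other child node, or to a leaf, is *light*. The next checkpoint $a_m$ is the node reached after $N_m:=\lceil\log_2(h^3/\eta_m)\rceil$ further light steps. Put
$$\Lambda:=N_1+\dots+N_M=O(M^2\log h)=O(\log^5h).$$

On a path with no crowded node, $\nu(R_{a_{m-1}})\le h^3$. The potential never increases going down, and each light step to a node at least halves it. Thus $\nu(R_{a_m})\le\eta_m$. Let $t_m$ be the depth of $a_m$. By (4),
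$$\pi_{s,t_m}(u)\le\eta_m\qquad\text{for all }u\in X\cap R_{a_m}\text{ and }s\le t_{m-1}.\tag{5}$$

Call a node $a'$ *ripe* if some $u\in X\cap R_{a'}$ is in with probability at least $1/2$, given that $a'$ is reached. Leaves of $T$ with vertex in $X$ are also ripe. Move the weight of each leaf of $W'$ up to the first ripe node or leaf $f$ on its path from $a$. Let $\bar y(f)\le x(f)$ be the weight that $f$ receives.

If $\bar y(f)>0$, the path to $f$ has at most $\Lambda$ light steps. Otherwise $a_M$ would lie strictly above $f$, so no node from $a$ to $a_M$ would be ripe. By (5), every leaf sent to $f$ would then be stubborn.

*Second moment.* We now argue as in [7]. Let
$$Y:=\sum_{f\text{ reached}}\bar y(f)/x(f),\qquad\text{so that }E[Y]=y(W').$$
No $f$ of positive weight lies above another. Two of them, $f$ and $f'$, can both be reached only if their paths diverge at an option $o$. The probability of this is $x(f)x(f')/x(o)$, and at least one of the two paths leaves $o$ by a light step. Therefore
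$$E[Y^2]\ \le\ \sum_f\bar y(f)+2\sum_f\bar y(f)\sum_{\substack{o:\text{ the path to }f\\ \text{leaves }o\text{ by a light step}}}\frac{y(o)}{x(o)}\ \le\ (1+2\Lambda)\,y(W').$$
It follows that $\Pr[Y>0]\ge y(W')/(1+2\Lambda)$.

The value of $Y$ does not depend on choices made at or below ripe nodes. So given $Y>0$, the set $\widehat T$ meets $X\cap R_a$ with probability at least $1/2$. Take $L=2+4\Lambda$. ∎

**Combining the stages.** The full rounding procedure is given in Figure 1.

> **Input:** A solution of the splitting program, with cost $\ell$ and target $D$.
>
> 1. For each color $\beta$, let $T_h^\beta$ be the set of all leaves of color $\beta$.
> 2. **First stage:** For each $\beta$ and for $j=h-1,\dots,1$, apply Lemma 7 to $T_{j+1}^\beta$ at every node $a$ of generation $j$, obtaining $B_a^\beta$. Set $T_j^\beta:=T_{j+1}^\beta\setminus\bigcup_aB_a^\beta$.
> 3. **Second stage:** Sample a realization, and list its color-$1$ set $S$ with weight $3L$.
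> 4. For each $\beta$ and each reached node $a$ of generation $j\ge1$, list the pieces of $B_a^\beta$ with weight $1$. List the slices of $T_{j+1}^\beta$ at $a$ with weight $h^{-2}$.
>
> **Output:** The listed set of smallest ratio. (The weights are used only in the analysis.)

Figure 1: Rounding the splitting program.

**Lemma 9** *The list in Figure 1 has expected weighted cost $O(L)\cdot\ell$, and expected weighted gain at least $D$.*

**Proof:** Fix a color and omit it from the notation. An edge touches at most one region of each level. So over the nodes $a$ of generation $j$ we have $\sum_a\ell_a\le c(T_{j+1})$, and the changes in (1) add up. Lemma 7 gives
$$c(T_j)+\tfrac12\sum_ac(B_a)=c(T_{j+1})+\tfrac32\sum_a\big(\mathrm{base}(B_a)-\tfrac13\mathrm{out}(B_a)\big)\le\big(1+\tfrac3{2h}\big)c(T_{j+1}).$$
Since $c(T_h)=\ell$, every $c(T_j)$ is at most $e^{3/2}\ell\le5\ell$. Summing over $j$ shows that $\sum_ac(B_a)\le17\ell$ over all generations together. For the two colors, the expected weighted cost is thus at most
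$$3L\ell+2\cdot6\kappa\cdot17\ell+2\cdot h^{-2}\cdot h\cdot2h\cdot5\ell=O(L)\cdot\ell.$$

Now fix a group $X$ with packings $y^0,y^1$, and an option $o$ whose region is the home of $X$. The child nodes and leaves of $o$ divide $X$ into at least two nonempty parts. Given $o$, these parts are colored independently. Let $P$ be the conditional probability that $S$ splits $X$. Let $Q^\beta$ be the conditional expected number of parts in which color $\beta$ appears. We first show that
$$\min\{1,Q^0,Q^1\}\le3P.\tag{6}$$
Merge the parts into two nonempty sets $X'$ and $X''$. By independence,
$$\Pr[X\text{ all }0]\Pr[X\text{ all }1]=\Pr[X'\text{ all }0,\ X''\text{ all }1]\Pr[X'\text{ all }1,\ X''\text{ all }0]\le P^2/4.$$
So some color $\beta$ appears in $X$ with probability at most $P+P/2$. That probability is also at least $1-e^{-Q^\beta}\ge\frac12\min\{1,Q^\beta\}$. This proves (6).

Let $a$ be a child node of $o$, of generation $j$. A leaf of color $\beta$ below $a$ is of one of two kinds.

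- It lies in $B_{a'}^\beta$ for some $a'$ at or below $a$. Lemma 6 bounds the weight of these leaves.
- It lies in $T_j^\beta$, and so is not stubborn for $T_{j+1}^\beta$ at $a$. Lemma 8 bounds the weight of these leaves.

A leaf of $o$ itself has weight at most $x(o)$, and it adds $1$ to $Q^\beta$ if its weight is positive. Altogether,
$$y^\beta(o)\le L\,x(o)\,Q^\beta+Z(o).$$
Here $Z(o)$ is the expected total weight of the pieces and slices that are listed for nodes below $o$ and meet $X$. Each of these sets lies in a region that does not contain $X$, so it splits $X$. Using $y^\beta(o)\le x(o)$ and (6),
$$\min\{y^0(o),y^1(o)\}\le3L\,x(o)\,P+Z(o).$$
Sum over $o$ and over the groups. The left side is at least $D$, and the right side is at most the expected weighted gain. ∎

By Claim 2, Figure 1 gives an $O(\log^5h)$ approximation for splitting. After Lemma 4 we need it only for $k\le4g^5$, where $h=O(\log g)$. Combining it with the covering algorithm and Lemma 3 proves the following.

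**Theorem 10** *On graphs of treewidth $w$, there are randomized algorithms running in time $(kg)^{O(w)}n^{O(1)}$ that, with high probability, approximate sparsest Steiner cut with $g$ unit-demand groups within $O((\log\log g)^5)$, and requirement cut within $O(\log g\cdot(\log\log g)^5)$. The constants in the ratios do not depend on $w$.*

## 3 Minor-free graphs

Because the ratio in Theorem 10 is independent of $w$, we can afford an embedding into graphs of polylogarithmic treewidth. We use the following theorem of Cohen-Addad, Le, Pilipczuk and Pilipczuk. An *elimination forest* of a graph is a rooted forest on its vertices in which every edge of the graph joins a vertex to one of its ancestors. The least depth of such a forest is the *treedepth*, which bounds the treewidth from above.

**Theorem 11 ([5, Theorem 1.1], with $\varepsilon=1$)** *Fix a graph $K$. Let $G$ be a $K$-minor-free graph with positive edge lengths, and let $\Delta$ be the ratio of its largest to its smallest nonzero distance. In randomized polynomial time one can construct an edge-weighted graph $\widetilde G$ on a vertex set $\widetilde V\supseteq V$, of treedepth $O_K(\log^{O(1)}(n\Delta))$, such that for all $u,v\in V$,*
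$$d_{\widetilde G}(u,v)\ge d_G(u,v)\quad\text{always},\qquad\text{and}\qquad E[d_{\widetilde G}(u,v)]\le2\,d_G(u,v).$$

We turn this into a statement about cuts by Räcke's exchange of distances and capacities [18, 1]. The proof is included because $\widetilde V$ may contain new vertices. As in Section 2, we may assume that $G$ is connected, with integer costs between $1$ and $2g|E|$.

**Lemma 12** *Let $G$ exclude a fixed minor. In randomized quasi-polynomial time we can construct polynomially many graphs $G'$, each with vertex set containing $V$, edge costs $c'$, and treewidth $\log^{O(1)}(ng)$, such that:*

1. *For every $G'$ and every set $S'$ of its vertices, $c(S'\cap V)\le c'(S')$.*
2. *For every $S\subseteq V$, some $G'$ has a set $S'$ with $S'\cap V=S$ and $c'(S')\le33\,c(S)$.*

**Proof:** Let $q$ be a probability distribution on $E$. Give edge $e$ the length $(q_e+1/|E|)/c_e$. Then $\Delta$ is polynomial in $n$ and $g$, and $\sum_{uv\in E}c_{uv}d_G(u,v)\le2$. Sample $\widetilde G$ from Theorem 11. By recursive separation, find an elimination forest of $\widetilde G$ of polylogarithmic depth. This takes quasi-polynomial time.

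For each $uv\in E$, let $z$ be the topmost vertex on a shortest $u$–$v$ path in $\widetilde G$. It is a common ancestor of $u$ and $v$, possibly equal to one of them. Form $G'$ on $\widetilde V$ by adding edges $uz$ and $zv$ of cost $c_{uv}$, omitting loops. The same forest is an elimination forest of $G'$. Property 1 holds because a set that separates $u$ from $v$ cuts $uz$ or $zv$.

Let $\varphi(z)$ be a vertex of $V$ nearest to $z$ in $\widetilde G$, with $\varphi$ the identity on $V$. For $u\in V$,
$$d_G(u,\varphi(z))\le d_{\widetilde G}(u,z)+d_{\widetilde G}(z,\varphi(z))\le2\,d_{\widetilde G}(u,z).$$
Route the cost of each edge $uz$ of $G'$ along a shortest $u$–$\varphi(z)$ path in $G$. Let $\lambda_e$ be the total amount routed through $e$, divided by $c_e$. Then $\lambda_e\le U:=2\sum_{f\in E}c_f$, and for every $S\subseteq V$,
$$c'(\varphi^{-1}(S))\le\sum_{e\text{ leaving }S}\lambda_ec_e.\tag{7}$$
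The total length of the routing is at least $\sum_eq_e\lambda_e$. It is at most $2\sum_{uv\in E}c_{uv}d_{\widetilde G}(u,v)$, which has expectation at most $8$. We resample until $\sum_eq_e\lambda_e\le16$.

Repeat this construction for $N=\lceil U\ln(2|E|)\rceil$ rounds. In each round, take $q_e$ proportional to the weight $\exp(\frac1U\sum\lambda_e)$, where the sum is over earlier rounds. Since $e^t\le1+2t$ on $[0,1]$, the total weight grows by a factor of at most $1+32/U$ per round. So for every $e$, the sum of $\lambda_e$ over all rounds is at most $U\ln|E|+32N\le33N$. Averaging (7) over the rounds gives Property 2. ∎

The resulting algorithm for splitting is given in Figure 2.

> **Input:** A splitting instance on a graph $G$ that excludes a fixed minor.
>
> 1. Normalize the costs as in Section 2, and construct the graphs $G'$ of Lemma 12.
> 2. Apply Theorem 10 to each $G'$, with the same groups, to obtain a set $S'$.
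>
> **Output:** The best of the sets $S'\cap V$ and the candidate cut kept during normalization.

Figure 2: Sparsest Steiner cut on minor-free graphs.

The sets $S'$ and $S'\cap V$ split the same groups, so Lemma 12 loses only a constant factor. Each call to Theorem 10 takes time $\exp(\log^{O(1)}(ng))$. Subgraphs of $G$ exclude the same minor, so Lemma 3 applies. This proves our main result.

**Theorem 13** *Fix a graph $K$. On $K$-minor-free graphs, there are randomized algorithms running in time $\exp(\log^{O(1)}(ng))$ that, with high probability, approximate sparsest Steiner cut with $g$ unit-demand groups within $O((\log\log g)^5)$, and requirement cut within $O(\log g\cdot(\log\log g)^5)$. Only the running time depends on $K$.*
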